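# Limits of Frequency-Selective Output Regulation by Contractive Controllers under Almost Periodic Exosignals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the frequency-selective regulation guarantees of Li, Liu, Wang, and Xie can be improved on a subclass of their plants. The subclass consists of a stable single-input single-output linear channel without imaginary zeros, whose input is disturbed by an unknown nonlinear function of $d$ rationally independent tones. We admit every $C^1$ regulator of finite order that makes the steady state contractive in some Riemannian metric, at a rate $a$ below the decay rate of the plant and with feedback gain at most $K$ in that metric. Such a regulator can robustly cancel at most $K/a$ frequencies of the error, and a linear internal model achieves any smaller number. Hence, for $d\ge2$, a regulator that is admissible on an open set of nonlinearities generically leaves an error with no spectral gap, and the known residual bound does not apply. On every ellipsoid with axes along the Fourier coefficients, nonlinear regulators improve on the worst-case root-mean-square error of linear ones by at most a factor $\pi$. Finally, for badly approximable frequencies, relative degree $r$, Sobolev smoothness $k$, and fixed $K$, the least worst-case error as $a\to0$ has order $a^{(k+r)/d}$, $(a\log(1/a))^r$, or $a^{k/(d-1)}$, according as $k$ is above, at, or below $r(d-1)$.

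## I. Introduction

Output regulation asks a feedback controller to remove the effect of a persistent exosignal from an error variable. A linear plant responds only at the frequencies of the exosignal, so a finite internal model suffices. A nonlinear plant also responds at their integer combinations. Under unstructured perturbations, exact robust regulation can then be impossible for every smooth finite-dimensional regulator [4]. A related obstruction holds for linear regulators of time-varying plants [5].

Approximate regulation is well developed for periodic exosignals. Astolfi, Praly, and Marconi [3] showed that $N$ oscillators reduce the $L^2$ error of a minimum-phase plant to $O(1/N)$. They also noted that exponential stability is no longer guaranteed for $N=\infty$. Hu, De Persis, Simpson-Porco, and Tesi [2] designed contractive harmonic regulators from data.

Li, Liu, Wang, and Xie [1] extended the data-driven design to noisy data and almost periodic exosignals. Their regulator makes the closed loop contractive and cancels the embedded frequencies. The remaining steady-state error is bounded by

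$$\|e\|_{\rm rms}\le \sup_t|\dot e(t)|\,/\,\underline\lambda, \tag{1}$$

where $\underline\lambda>0$ is the least magnitude of an uncancelled frequency. With two incommensurate tones, however, the combination frequencies are dense in $\mathbb R$. It is natural to ask whether more oscillators, nonlinear dynamics, or adaptation could open such a gap or remove the residual.

This paper answers these questions for a family of plants within the class of [1]. The limiting resource turns out to be the ratio of feedback gain to contraction rate. The lower bounds hold for regulators of any order that know the dictionary and the linear part of the plant, and that measure the phase of the exosignal.

The argument differentiates the steady state with respect to the unknown coefficients and averages over time. Contraction forces the result to be the Cauchy transform of a measure whose mass is at most the gain. A second average, over the coefficients, turns this infinitesimal statement into a bound on the error itself.

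For this family, contraction rate $a$, and gain $K$, the contributions are as follows.

- Robust cancellation of $N$ frequencies requires $K\ge Na$, and every $K>Na$ suffices, however close the frequencies are. With two or more tones, the gap in (1) is generically zero.
- On ellipsoids with axes along the Fourier coefficients, linear regulators are minimax up to a factor $\pi$, at the same $a$ and $K$.
- For badly approximable frequencies and fixed $K$, the minimax error on Sobolev balls is determined up to constants as $a\to0$. It is attained by the controller structure of [1] with suitable combination frequencies embedded.

Section II sets up the problem. Section III proves the bounds and constructs the regulators. Section IV gives closed-form examples, and Section V lists what remains open.

*Notation.* The total variation of a complex measure $\mu$ is $\|\mu\|$, and $\mathbf 1$ is a column of ones. The unit torus in $\mathbb C^d\cong\mathbb R^{2d}$ is $\mathbb T^d$, and $\|g\|_\infty$ is the supremum of $|g|$ on it. An *index set* is a nonempty finite set $\mathcal N=-\mathcal N\subset\mathbb Z^d$. Real numbers are *$a$-separated* if any two differ by at least $a$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend on the linear part of the plant, the tones, and $k$. In Theorem 3 and Corollary 1 they may also depend on $K$.

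## II. Preliminaries and Problem Formulation

### A. Almost Periodic Functions and Classical Tools

Let $AP$ be the Banach space of almost periodic functions with the supremum norm. Let $AP^1$ consist of those with derivative in $AP$. With $M$ the mean value, put $\hat f(\lambda)=M\{f(t)e^{-i\lambda t}\}$. Parseval's equation [6] reads
$$\|f\|_{\rm rms}^2:=M\{|f|^2\}=\sum_\lambda|\hat f(\lambda)|^2 .$$

Four further facts are used.

- **(F1)** Let $(U_\tau)_{\tau\ge0}$ be a strongly continuous contraction semigroup on a complex Hilbert space. For any vectors $\phi,\psi$, there is a complex measure with $\|\mu\|\le\|\phi\|\|\psi\|$ and $\langle U_\tau\phi,\psi\rangle=\int e^{i\omega\tau}d\mu(\omega)$. This is the unitary dilation theorem [7] combined with Stone's theorem.
- **(F2)** A nonnegative harmonic function of $\varsigma+i\lambda$ on $\varsigma>0$ has the form $c\varsigma+\int\frac{\varsigma\,d\nu(\omega)}{\varsigma^2+(\lambda-\omega)^2}$, with $c\ge0$ and $\nu\ge0$ [8].
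- **(F3)** Marginals of log-concave functions are log-concave [9].
- **(F4)** A finite exponential sum with frequencies in $[-\Lambda,\Lambda]$ satisfies Bernstein's inequality $\sup|f'|\le\Lambda\sup|f|$ [10].

### B. Problem Formulation

Let $S={\rm diag}(i\sigma_1,\dots,i\sigma_d)$ and $v_j(t)=e^{i\sigma_jt}$, so that $\dot v=Sv$. Consider

$$\dot y=(S-I)y+v,\qquad \dot x=Ax+B\big(u+g(y)\big),\qquad e=Cx. \tag{2}$$

Here $y\in\mathbb C^d$, the matrices $A,B,C$ are real, $u$ and $e$ are scalar, and the real function $g$ is unknown.

**Assumption 1.** The numbers $\sigma_j>0$ are rationally independent. The eigenvalues of $A$ have real parts at most $-1$, and $G(s)=C(sI-A)^{-1}B$ has no imaginary zeros.

Write $\lambda_n=n\cdot\sigma$ and $G_n=G(i\lambda_n)$ for $n\in\mathbb Z^d$. If $r\ge1$ is the relative degree, then $|G_n|\asymp(1+|\lambda_n|)^{-r}$.

For an index set $\mathcal N$, let $\mathcal P_{\mathcal N}$ be the real vector space of polynomials

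$$g_\theta(y)=\sum_{n\in\mathcal N}\theta_n\,y_1^{n_1}\cdots y_d^{n_d},\qquad \theta_{-n}=\bar\theta_n, \tag{3}$$

where negative powers of $y_j$ are read as powers of $\bar y_j$. We identify $g_\theta$ with $\theta$. The symbol $\partial_n$ denotes the Wirtinger derivative $\partial/\partial\theta_n$, or the ordinary derivative if $n=0$. With $g=g_\theta$, system (2) belongs to the class of [1]. The monomials form the known dictionary, and $\theta_0$ is a constant exosignal mode.

A regulator is a system

$$\dot z=\varphi(y,x,z),\qquad u=\kappa(y,x,z) \tag{4}$$

with $\varphi,\kappa\in C^1$ and $z$ of any finite dimension. Every bounded entire solution has $y=v$, so only the values of $g$ on $\mathbb T^d$ matter. Steady states $\xi={\rm col}(x,z)$ solve

$$\dot\xi=f(\xi,v)+bw,\qquad w(t)=g(v(t)), \tag{5}$$

where $f={\rm col}(Ax+B\kappa,\varphi)$ and $b={\rm col}(B,0)$.

**Definition 1.** Let $0<a<1$ and $K>0$, and let $\mathcal G$ be a set of real continuous functions on $\mathbb T^d$. Regulator (4) is *admissible for $\mathcal G$* if there is an open set $\Omega$ such that the following hold for each $g\in\mathcal G$.

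i) System (5) has exactly one almost periodic solution $\xi_g$ whose range has its closure in $\Omega$.

ii) Let $J(t)=\partial f/\partial\xi$ and $H(t)=\partial\kappa/\partial\xi$ along $\xi_g$. There is a $C^1$ matrix $W(t)\succ0$, bounded with bounded inverse, such that

$$\dot W+J^\top W+WJ\preceq-2aW,\qquad \sup_t b^\top Wb\cdot\sup_t HW^{-1}H^\top\le K^2. \tag{6}$$

*Remark 1.* The metric may vary with $t$ and $g$, and contraction is required only along the steady state. The certificate of [1, Lemmas 3 and 4] is a special case. To see this, restrict its contraction inequality to variations with zero $y$-component, take for $W$ the $(x,z)$-block of $P^{-1}$, and put $a=\beta/2$. The gain is then the Lipschitz constant of $\xi\mapsto b\kappa$ in that metric. Feedforward from $y$, including any cancellation of dictionary terms, does not count toward $K$.

**Problem 1.** Given $a$ and $K$, determine how many frequencies of the steady-state error $e_g$ can be cancelled robustly, and determine

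$$\mathcal E(\mathcal G)=\inf_{\text{admissible regulators}}\ \sup_{g\in\mathcal G}\|e_g\|_{\rm rms}. \tag{7}$$

Note that $\mathcal E$ is nondecreasing in $\mathcal G$. Assumption 1 is in force from now on.

## III. Regulator Design and Performance Limits

### A. Sensitivity of the Closed-Loop System

Let $\mathcal S$ be the set of functions

$$\Sigma(s)=1+\int_{\mathbb R}\frac{d\mu(\omega)}{s+a-i\omega},\qquad {\rm Re}\,s>-a, \tag{8}$$

where $\|\mu\|\le K$ and $\mu$ is Hermitian, that is, $\mu(-E)=\overline{\mu(E)}$. By weak-* compactness, the vectors of values of these functions at finitely many fixed points form a compact convex set.

The first lemma attaches such a function to any admissible regulator. Its proof uses the evolution semigroup of the variational equation [11].

**Lemma 1.** *If a regulator is admissible for $\mathcal G$, then $g\mapsto e_g$ is continuous on $\mathcal G$ in the supremum norms. Suppose also that $\mathcal G\supset g_0+\mathcal O$, with $\mathcal O$ open in $\mathcal P_{\mathcal N}$. Then $F_n(\theta):=\hat e_{g_0+g_\theta}(\lambda_n)$ is $C^1$ on $\mathcal O$, and for each $\theta\in\mathcal O$ there is $\Sigma_\theta\in\mathcal S$ with*

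$$\partial_nF_n(\theta)=G_n\Sigma_\theta(i\lambda_n)\qquad\text{for all }n\in\mathcal N. \tag{9}$$

*Proof.* Fix $g\in\mathcal G$ and let $\Pi$ be the transition matrix of $J$. By (6),
$$\|\Pi(t,t-\tau)\zeta\|_{W(t)}\le e^{-a\tau}\|\zeta\|_{W(t-\tau)},\qquad\tau\ge0 .$$

The map $(\xi,w)\mapsto\dot\xi-f(\xi,v)-bw$ is $C^1$ from $AP^1\times AP$ to $AP$, since $\partial f/\partial\xi$ is uniformly continuous on compact sets. Its derivative in $\xi$ at $\xi_g$ is $d/dt-J$. This operator has the bounded inverse
$$\phi\mapsto\int_0^\infty\Pi(t,t-\tau)\phi(t-\tau)\,d\tau ,$$
where the integrand is almost periodic in $t$ by the Peano–Baker series. The implicit function theorem gives a $C^1$ branch $w\mapsto\xi$ near $g(v)$. Locally the branch stays in a compact subset of $\Omega$, so by uniqueness it gives the steady states of all nearby elements of $\mathcal G$. This proves the regularity claims.

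From (2), $\hat e(\lambda_n)=G_n(\hat w(\lambda_n)+\hat u(\lambda_n))$. Moreover, $\partial_nw=e^{i\lambda_nt}$ and
$$\partial_nu(t)=\int_0^\infty H(t)\Pi(t,t-\tau)b\,e^{i\lambda_n(t-\tau)}d\tau .$$
Taking Fourier–Bohr coefficients gives

$$\partial_nF_n=G_n\Big(1+\int_0^\infty h(\tau)e^{-i\lambda_n\tau}d\tau\Big),\qquad h(\tau)=M_t\{H(t)\Pi(t,t-\tau)b\}. \tag{10}$$

Equip the complex vector-valued space $L^2(\mathbb R)$ with the inner product $\int\psi^*W\phi\,dt$. Then
$$(U_\tau\phi)(t)=e^{a\tau}\Pi(t,t-\tau)\phi(t-\tau)$$
is a strongly continuous contraction semigroup. Let $\phi_T=T^{-1/2}b$ and $\psi_T=T^{-1/2}W^{-1}H^\top$ on $[0,T]$, both extended by zero. By (6), $\|\phi_T\|\|\psi_T\|\le K$. For $T>\tau$,
$$\langle U_\tau\phi_T,\psi_T\rangle=\frac{e^{a\tau}}T\int_\tau^TH(t)\Pi(t,t-\tau)b\,dt,$$
which tends to $e^{a\tau}h(\tau)$ as $T\to\infty$.

By (F1), the left side equals $\int e^{i\omega\tau}d\mu_T$ with $\|\mu_T\|\le K$. It is real, so $\mu_T$ may be replaced by its Hermitian part. Multiply by $e^{-(s+a)\tau}$ and integrate over $\tau\ge0$. For a weak-* cluster point $\mu$ of the $\mu_T$ as $T\to\infty$, dominated convergence gives
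$$\int_0^\infty h(\tau)e^{-s\tau}d\tau=\int\frac{d\mu(\omega)}{s+a-i\omega}.$$
Together with (10), this proves (9). ∎

We next count the points at which a member of $\mathcal S$ can vanish or be small. Part i) is a trace argument of the kind used for nonselfadjoint operators [12]. Part ii) adapts the classical proof of Kolmogorov's weak-type inequality [8]. For $a$-separated points $\omega_j$ and any real $\omega$, we use

$$\sum_j\frac a{a^2+(\omega_j-\omega)^2}\le\frac2a\sum_{l\ge0}\frac1{1+l^2}<\frac5a. \tag{11}$$

**Lemma 2.** *Let $\Sigma\in\mathcal S$, and let $\omega_1,\dots,\omega_N$ be distinct real numbers.*

*i) If $\Sigma(i\omega_j)=0$ for all $j$, then $Na\le K$.*

*ii) If the $\omega_j$ are $a$-separated and $|\Sigma(i\omega_j)|\le1/2$ for all $j$, then $Na\le160K$.*

*Proof.* i) Work in $L^2(|\mu|)$ and write $\int\phi\,d\mu=\langle\phi,\chi\rangle$, where $|\chi|=1$. On the functions with $\omega\phi\in L^2(|\mu|)$, define
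$$\mathcal L\phi=(i\omega-a)\phi-\langle\phi,\chi\rangle 1 .$$
The nonzero functions $\phi_j=(i\omega_j+a-i\omega)^{-1}$ satisfy $\langle\phi_j,\chi\rangle=-1$, and hence $\mathcal L\phi_j=i\omega_j\phi_j$. They span an $N$-dimensional invariant subspace on which the trace of $\mathcal L$ is imaginary. For an orthonormal basis $(\psi_j)$ of this subspace,
$$0={\rm Re}\sum_j\langle\mathcal L\psi_j,\psi_j\rangle=-Na-{\rm Re}\sum_j\langle\psi_j,\chi\rangle\langle1,\psi_j\rangle .$$
By the Cauchy–Schwarz and Bessel inequalities, the last sum has modulus at most $\|\chi\|\|1\|=\|\mu\|\le K$.

ii) Write $\mu=\sum_{l=0}^3i^l\mu_l$ with $\mu_l\ge0$ and $\sum_l\|\mu_l\|\le2K$. Put $T_l(s)=\int(s+a-i\omega)^{-1}d\mu_l$. At each point $i\omega_j$, some $|T_l|$ is at least $1/8$.

Let $\Psi_l=T_l/(T_l+1/8)$. Since ${\rm Re}\,T_l\ge0$, the harmonic function ${\rm Re}\,\Psi_l$ is nonnegative, and it is at least $1/2$ wherever $|T_l|\ge1/8$. Also $|\Psi_l(s)|\le8\|\mu_l\|/({\rm Re}\,s+a)$. Apply (F2) with $\varsigma={\rm Re}\,s+a$. Letting $\varsigma\to\infty$ shows that $c=0$ and $\|\nu\|\le8\|\mu_l\|$. By (11),
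$$\sum_j{\rm Re}\,\Psi_l(i\omega_j)\le40\|\mu_l\|/a .$$
So $|T_l|\ge1/8$ at no more than $80\|\mu_l\|/a$ of the points. Summing over $l$ proves the claim. ∎

### B. Regulator Design

The constructions in this subsection use $A$, $B$, and $C$, but not $g$.

**Lemma 3.** *Let $(A_c,B_c,C_c)$ be a real single-input single-output triple with $A_c+A_c^\top\prec-2aI$ and $\|B_c\|\|C_c\|<K$. There is a linear regulator, admissible for all $g$ with one constant metric, such that*

$$\hat e_g(\lambda)=G(i\lambda)\Sigma_c(i\lambda)\hat w(\lambda),\qquad \Sigma_c(s)=1+C_c(sI-A_c)^{-1}B_c. \tag{12}$$

*If $\Phi=A_c-B_cC_c$ has distinct eigenvalues, all on the imaginary axis, the regulator can be given the internal-model form*

$$\dot z=\Phi z+\Gamma e,\qquad u=\mathcal K\,{\rm col}(x,z). \tag{13}$$

*Proof.* Choose a matrix $Y$ with $YB=B_c$ and set
$$\eta=z+Yx,\qquad \dot z=\Phi\eta-YAx,\qquad u=C_c\eta .$$
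Then (5) becomes the stable cascade
$$\dot\eta=A_c\eta+B_cw,\qquad\dot x=Ax+B(C_c\eta+w).$$
It has a unique almost periodic solution, which satisfies (12).

Since $a<1$, there is $W_0\succ0$ with $A^\top W_0+W_0A\prec-2aW_0$. Use the metric $\|\eta\|^2+\epsilon^2x^\top W_0x$. In the coordinates $(\eta,\epsilon x)$ the coupling is $O(\epsilon)$, and the gain is $\|B_c\|\|C_c\|+O(\epsilon)$. Thus (6) holds for small $\epsilon$.

For the last claim, put $\Gamma=G(\Phi)^{-1}B_c$, and let $Y$ solve the Sylvester equation $\Phi Y-YA=\Gamma C$. Testing with left eigenvectors of $\Phi$ gives $YB=G(\Phi)\Gamma=B_c$. For this $Y$, the regulator above is (13). ∎

The next construction is a real triangular model in the sense of Livšic; see [12]. Its gain does not depend on the spacing of the frequencies.

**Lemma 4.** *Let $\mathcal N$ be an index set with $N$ elements. If $K>Na$, there is a regulator (13) of order $N$ that is admissible for all $g$ and satisfies (12) with $\Sigma_c(i\lambda_n)=0$ for $n\in\mathcal N$. If $K>2Na$, one can also ensure $|\Sigma_c(i\lambda)|\le1$ for all real $\lambda$.*

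*Proof.* Take $\gamma=1$ in the first case and $\gamma=2$ in the second. Choose $a'>a$ with $\gamma Na'<K$.

Let $\Phi$ be block lower triangular, with every entry below the diagonal blocks equal to $2a'$. Use a scalar diagonal block $0$ if $0\in\mathcal N$. For each pair $\pm n\ne0$, use the block
$$\begin{bmatrix}0&a'+\sqrt{a'^2+\lambda_n^2}\\ a'-\sqrt{a'^2+\lambda_n^2}&0\end{bmatrix}.$$
The eigenvalues of $\Phi$ are $i\lambda_n$, $n\in\mathcal N$, and $\Phi+\Phi^\top=2a'(\mathbf 1\mathbf 1^\top-I)$.

Set $B_c=\mathbf 1$, $C_c=-\gamma a'\mathbf 1^\top$, and $A_c=\Phi+B_cC_c$. Then $A_c+A_c^\top\preceq-2a'I$ and $\|B_c\|\|C_c\|=\gamma Na'$, so Lemma 3 applies. The function $\Sigma_c(s)=\det(sI-\Phi)/\det(sI-A_c)$ has the required zeros.

For $\gamma=2$ we have $A_c=-\Phi^\top-2a'I$. Therefore
$$\Sigma_c(s)=\prod_{n\in\mathcal N}\frac{s-i\lambda_n}{s+2a'-i\lambda_n},$$
which has modulus at most one on the imaginary axis. ∎

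*Remark 2.* Since $\Phi+B_cC_c$ is Hurwitz, the pairs $(\Phi,B_c)$ and $(\Phi,\Gamma)$ are controllable. Up to a change of coordinates, (13) is thus the oscillator bank of [1], tuned to $\{\lambda_n:n\in\mathcal N\}$. Adding a large multiple of $\|y\|^2$ to the metric gives contraction of the full state at rate $a$ on any set where $\nabla g$ is bounded.

### C. Frequency Cancellation

**Theorem 1.** *Consider (2) under Assumption 1, and let $\mathcal N$ be an index set with $N$ elements.*

*i) Suppose a regulator is admissible for $g_0+\mathcal O$, with $\mathcal O\subset\mathcal P_{\mathcal N}$ open and nonempty. If $\hat e_g(\lambda_n)=0$ for all such $g$ and all $n\in\mathcal N$, then $K\ge Na$.*

*ii) If $K>Na$, an admissible regulator (13) cancels these frequencies for every $g$.*

*iii) Suppose a regulator is admissible for a nonempty open set $\mathcal G\subset C^k(\mathbb T^d)$, where $k\ge0$ is an integer. For all $g$ in a dense $G_\delta$ subset of $\mathcal G$, at most $K/a$ of the coefficients $\hat e_g(\lambda_n)$, $n\in\mathbb Z^d$, vanish. If $d\ge2$, the spectrum of $e_g$ is then dense in $\mathbb R$, so no $\underline\lambda>0$ as in (1) exists.*

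*Proof.* In i), each $F_n$ vanishes on $\mathcal O$. By (9), $\Sigma_\theta$ has $N$ distinct imaginary zeros, and Lemma 2 i) applies. Statement ii) is Lemma 4.

For iii), take any index set $\mathcal M$ with more than $K/a$ elements. The set of $g\in\mathcal G$ with $\hat e_g(\lambda_n)=0$ on $\mathcal M$ is relatively closed by Lemma 1. It has empty interior by i). There are countably many such $\mathcal M$, and $\{n:\hat e_g(\lambda_n)=0\}$ is symmetric because $e_g$ is real. Baire's theorem gives the first claim. For $d\ge2$, the set $\{\lambda_n\}$ remains dense after finitely many points are removed. ∎

In particular, when the constant and linear coefficients of $g$ are uncertain, cancelling $0,\pm\sigma_1,\dots,\pm\sigma_d$ as in [1] has infimal gain exactly $(2d+1)a$.

### D. Residual Error Analysis

A nonlinear regulator could have a large derivative (9) at one point and still a small error everywhere. The next lemma deals with this by averaging over the coefficients. It follows the proof of the van Trees inequality, with a product version of the usual squared-cosine prior [13].

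**Lemma 5.** *Let $\ell_j(\theta)=\sum_{n\in\mathcal N}\ell_{jn}\theta_n$, $j=1,\dots,m$, be nonzero real-valued linear forms on $\mathcal P_{\mathcal N}$. Suppose $\mathcal D=\{\theta:\max_j|\ell_j(\theta)|<1\}$ is bounded. Then, for every $g_0$,*

$$\mathcal E(g_0+\mathcal D)^2\ge\frac1{\pi^2}\min_{\Sigma\in\mathcal S}\sum_{n\in\mathcal N}\frac{|G_n\Sigma(i\lambda_n)|^2}{\sum_j|\ell_{jn}|^2}. \tag{14}$$

*Proof.* Give $\theta$ the probability density $p\propto\prod_j\cos^2(\pi\ell_j/2)$ on $\mathcal D$, and let $V=-\log p$. Both $p$ and $\nabla p$ vanish on $\partial\mathcal D$. Hence $\int_{\mathcal D}\partial_\zeta^2p=0$ for every real direction $\zeta$, that is,
$$\mathbb E(\partial_\zeta V)^2=\mathbb E\,\partial_\zeta^2V=\frac{\pi^2}2\sum_j\ell_j(\zeta)^2\,\mathbb E\sec^2(\pi\ell_j/2).$$

The variable $\ell_j$ has a density $\cos^2(\pi t/2)q(t)$ on $(-1,1)$. Here $q$ is even, and it is log-concave by (F3). Both factors are therefore nonincreasing on $[0,1)$. Chebyshev's integral inequality gives $\int\cos^2(\pi t/2)q\,dt\ge\frac12\int q\,dt$, so $\mathbb E\sec^2(\pi\ell_j/2)\le2$. Taking for $\zeta$ the real and imaginary directions of $\theta_n$ (only the real one if $n=0$) yields

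$$\mathbb E|\partial_nV|^2\le\pi^2\sum_j|\ell_{jn}|^2. \tag{15}$$

Fix an admissible regulator with finite worst-case error. Then $F_n$ is bounded, and $\partial_nF_n$ is bounded by (9). Integrate by parts on $t\mathcal D$ and let $t\uparrow1$. The boundary term tends to zero, which leaves
$$\mathbb E\,\partial_nF_n=\mathbb E[F_n\,\partial_nV].$$

The vector $(\Sigma_\theta(i\lambda_n))_{n\in\mathcal N}$ is continuous in $\theta$ and lies in the compact convex set of values of $\mathcal S$. So there is a single $\Sigma\in\mathcal S$ with $\mathbb E\,\partial_nF_n=G_n\Sigma(i\lambda_n)$ for all $n\in\mathcal N$. By the Cauchy–Schwarz inequality and (15),
$$|G_n\Sigma(i\lambda_n)|^2\le\pi^2\,\mathbb E|F_n|^2\sum_j|\ell_{jn}|^2 .$$
Parseval's equation gives $\sum_n\mathbb E|F_n|^2\le\sup_g\|e_g\|_{\rm rms}^2$, and (14) follows. ∎

**Theorem 2.** *Under Assumption 1, let $\mathcal G=\{\theta\in\mathcal P_{\mathcal N}:\sum_n|\theta_n|^2/\rho_n^2\le1\}$, where $\rho_n=\rho_{-n}>0$. Let $\mathcal E_{\rm lin}$ be the infimum (7) over linear regulators, and put*
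$$\mathcal V=\min_{\Sigma\in\mathcal S}\ \max_{n\in\mathcal N}\ \rho_n|G_n\Sigma(i\lambda_n)|.$$
*Then, for all $0<a<1$ and $K>0$,*
$$\mathcal V/\pi\le\mathcal E(\mathcal G)\le\mathcal E_{\rm lin}(\mathcal G)\le\mathcal V .$$

*Proof.* By the convex–concave minimax theorem, there is a probability vector $(q_n)$ such that
$$\sum_nq_n\rho_n^2|G_n\Sigma(i\lambda_n)|^2\ge\mathcal V^2\qquad\text{for all }\Sigma\in\mathcal S.$$
By symmetry we may take $q_n=q_{-n}$. For $0<\epsilon<1$, put $\delta_n^2=\rho_n^2\big((1-\epsilon)q_n+\epsilon/\#\mathcal N\big)$.

Apply Lemma 5 with the forms $\sqrt2\,{\rm Re}\,\theta_n/\delta_n$ and $\sqrt2\,{\rm Im}\,\theta_n/\delta_n$ for each pair $\pm n\ne0$, and with $\theta_0/\delta_0$ if $0\in\mathcal N$. Then $\mathcal D\subset\mathcal G$ and $\sum_j|\ell_{jn}|^2=\delta_n^{-2}$. Hence $\mathcal E(\mathcal G)^2\ge(1-\epsilon)\mathcal V^2/\pi^2$, and we let $\epsilon\to0$.

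For the upper bound, take a minimizing $\Sigma$. Replace its measure by a finitely supported Hermitian $\mu$ with $\|\mu\|<K$, and replace $a$ by some $a'>a$. This can be done with an arbitrarily small change in the values $\Sigma(i\lambda_n)$, $n\in\mathcal N$.

Realize each pair of atoms $m,\bar m$ at $\pm\omega$ by the planar system
$$\dot\zeta=(i\omega-a')\zeta+\sqrt{2|m|}\,w,\qquad\text{with output }\ 2\,{\rm Re}(m\zeta)/\sqrt{2|m|}.$$
Realize an atom $m$ at zero by a scalar system with input and output coefficients of modulus $\sqrt{|m|}$. The parallel connection has $A_c+A_c^\top=-2a'I$ and $\|B_c\|\|C_c\|=\|\mu\|$. By Lemma 3 and Parseval's equation, its worst-case error is at most $\max_n\rho_n|G_n\Sigma_c(i\lambda_n)|$, which is arbitrarily close to $\mathcal V$. ∎

Explicit lower bounds need information on the spacing of the combination frequencies.

**Assumption 2.** The vector $\sigma$ is badly approximable: $|\lambda_n|\gtrsim|n|^{1-d}$ for all $n\ne0$.

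This always holds for $d=1$. For general $d$ it holds, for example, for $\sigma_j=2^{(j-1)/d}$.

For $R,L\ge1$, define
$$\mathcal B(R,L)=\{n\in\mathbb Z^d:\ |n_j|\le R\text{ for }j\ge2,\ \ |\lambda_n|\le\sigma_1L\}.$$
Fixing $n_2,\dots,n_d$ and counting the values of $n_1$ shows that $\#\mathcal B(R,L)\asymp R^{d-1}L$. If $L\le R$, then $|n|\lesssim R$ on this set. By Assumption 2, there is therefore $c_1>0$ such that its frequencies are $a$-separated whenever $L\le R$ and $aR^{d-1}\le c_1$. Put $c_2=10\cdot2^d$.

**Lemma 6.** *Let Assumptions 1 and 2 hold. Suppose $1\le L\le R$, $aR^{d-1}\le c_1$, and $aR^{d-1}L\ge c_2K$. Then, for every $g_0$ and $\delta>0$,*
$$\mathcal E\big(g_0+\{g\in\mathcal P_{\mathcal B(R,L)}:\|g\|_\infty\le\delta\}\big)\gtrsim\delta L^{-r}.$$

*Proof.* Write $\mathcal B=\mathcal B(R,L)$. Cover the torus by the points
$$(e^{i\sigma_1t},e^{i(\sigma_2t+\vartheta_2)},\dots,e^{i(\sigma_dt+\vartheta_d)}),\qquad 0\le t\le2\pi/\sigma_1,\quad0\le\vartheta_j\le2\pi .$$
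By (F4), every $g\in\mathcal P_{\mathcal B}$ has $|\partial_tg|\le\sigma_1L\|g\|_\infty$ and $|\partial_{\vartheta_j}g|\le R\|g\|_\infty$. Take a grid with step $1/(2d\sigma_1L)$ in $t$ and $1/(2dR)$ in each $\vartheta_j$. It has $m\lesssim R^{d-1}L$ points $y^{(j)}$, and $\|g\|_\infty\le2\max_j|g(y^{(j)})|$. Lemma 5 with $\ell_j(\theta)=2g_\theta(y^{(j)})/\delta$ gives

$$\mathcal E^2\gtrsim\frac{\delta^2L^{-2r}}{R^{d-1}L}\min_{\Sigma\in\mathcal S}\sum_{n\in\mathcal B}|\Sigma(i\lambda_n)|^2. \tag{16}$$

To bound the sum, let $\Delta(t)=\max(0,1-|t|)$ and define the Fejér weights
$$q_n=\Delta\Big(\frac{\lambda_n}{\sigma_1L}\Big)\prod_{j\ge2}\Delta\Big(\frac{n_j}R\Big).$$
They lie in $[0,1]$ and vanish outside $\mathcal B$. Since $\sum_{l\in\mathbb Z}\Delta((l+t)/L)\ge\lfloor L\rfloor\ge L/2$ for all $t$, and likewise for $R$,
$$\bar q:=\sum_nq_n\ge2^{-d}R^{d-1}L\ge10K/a .$$
The sequence $(q_n)$ is a product of positive definite functions on $\mathbb Z^d$. Hence $\sum_nq_ne^{-i\lambda_n\tau}\ge0$ for all $\tau$.

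For $\Sigma\in\mathcal S$, the function $\Sigma-1$ is the Laplace transform of some $h$ with $|h(\tau)|\le Ke^{-a\tau}$. By (11),
$$\Big|\sum_nq_n\Sigma(i\lambda_n)-\bar q\Big|\le K\int_0^\infty e^{-a\tau}\sum_nq_ne^{-i\lambda_n\tau}d\tau=K\sum_n\frac{q_na}{a^2+\lambda_n^2}\le\frac{5K}a\le\frac{\bar q}2 .$$
The Cauchy–Schwarz inequality now gives $\sum_nq_n|\Sigma(i\lambda_n)|^2\ge\bar q/4\gtrsim R^{d-1}L$. Substituting in (16) completes the proof. ∎

For an integer $k\ge1$, let $\mathcal H^k$ be the set of polynomials (3), of any degree, with $\sum_n(1+|n|)^{2k}|\theta_n|^2\le1$. Let $\mathcal C^k$ be the set of those whose angular derivatives on $\mathbb T^d$ of orders $0,\dots,k$ are bounded by one. By Parseval's equation, $\mathcal C^k$ lies in a constant multiple of $\mathcal H^k$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $K>0$. As $a\to0$,*

$$\mathcal E(\mathcal H^k)\asymp\begin{cases}a^{(k+r)/d},&k>r(d-1),\\[2pt] \big(a\log(1/a)\big)^r,&k=r(d-1),\\[2pt] a^{k/(d-1)},&k<r(d-1).\end{cases} \tag{17}$$

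*If $k\ne r(d-1)$, the same holds for $\mathcal C^k$. The upper bounds are attained by regulators (13) and do not require Assumption 2.*

*Proof.* Put $\rho_n=(1+|n|)^{-k}$. Split $\mathbb Z^d$ into the shells
$$Z_0=\{|\lambda_n|\le\sigma_1\},\qquad Z_j=\{2^{j-1}<|\lambda_n|/\sigma_1\le2^j\},\quad j\ge1 .$$
For small $\epsilon>0$, let $R_j=(\epsilon2^{jr})^{-1/k}$.

*Upper bounds.* Let $\mathcal M=\{n:\rho_n|G_n|>\epsilon\}$. If $n\in\mathcal M\cap Z_j$, then $2^j\lesssim1+|n|\lesssim R_j$. So only shells with $2^j\lesssim\epsilon^{-1/(k+r)}$ meet $\mathcal M$, and shell $j$ contributes
$$\lesssim2^jR_j^{d-1}=\epsilon^{-(d-1)/k}\,2^{j(1-r(d-1)/k)}$$
elements. Summing over $j$ gives, in the three cases of (17),
$$\#\mathcal M\lesssim\epsilon^{-d/(k+r)},\qquad\#\mathcal M\lesssim\epsilon^{-1/r}\log(1/\epsilon),\qquad\#\mathcal M\lesssim\epsilon^{-(d-1)/k}.$$

Take $\epsilon$ to be a large enough constant times the right side of (17). Then $2a\,\#\mathcal M<K$ for small $a$. For $g_\theta\in\mathcal H^k$, the second regulator of Lemma 4, built for $\mathcal M$, gives
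$$\|e_g\|_{\rm rms}^2\le\sum_{n\notin\mathcal M}|G_n\theta_n|^2\le\epsilon^2 .$$
By linearity, its error on $\mathcal C^k$ is $\lesssim\epsilon$.

*Lower bounds for $k\ne r(d-1)$.* Let $L\le R$, and let $\delta$ be a small constant times $R^{-k}$. By (F4), the set in Lemma 6 with $g_0=0$ lies in both $\mathcal C^k$ and $\mathcal H^k$. Under the hypotheses of that lemma, the error is therefore $\gtrsim R^{-k}L^{-r}$.

If $k>r(d-1)$, choose $R=L=(c_2K/a)^{1/d}$, for which $aR^{d-1}\to0$. If $k<r(d-1)$, choose

$$R=(c_1/a)^{1/(d-1)},\qquad L=\max\{1,c_2K/c_1\}. \tag{18}$$

In both cases the hypotheses hold for small $a$, and the lower bound in (17) follows.

*Lower bound for $k=r(d-1)$.* Define $\epsilon$ by $\epsilon^{1/r}=a\log(1/a)/(200dK)$. Let $\mathcal N$ be the union of the sets $Z_j\cap\mathcal B(R_j,2^j)$ over all $j\ge1$ with $2^j\le R_j$, that is, with $2^j\le\epsilon^{-1/(rd)}$.

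For small $a$ there are at least $\log(1/a)/d$ such $j$. For fixed $n_2,\dots,n_d$, exactly $2^j$ values of $n_1$ give a point of $Z_j$. So each of these disjoint sets has at least $2^jR_j^{d-1}=\epsilon^{-1/r}$ elements, and $\#\mathcal N\ge200K/a$.

Moreover, $\mathcal N\subset\mathcal B(R_0,R_0)$ and $aR_0^{d-1}=200dK/\log(1/a)\to0$. The frequencies of $\mathcal N$ are thus $a$-separated for small $a$. By Lemma 2 ii), every $\Sigma\in\mathcal S$ has $|\Sigma(i\lambda_n)|>1/2$ for some $n\in\mathcal N$. On the $j$th set, $\rho_n|G_n|\gtrsim R_j^{-k}2^{-jr}=\epsilon$. Theorem 2, applied to $\mathcal H^k\cap\mathcal P_{\mathcal N}$, gives $\mathcal E(\mathcal H^k)\gtrsim\epsilon$. ∎

The limitation persists after an offline experiment. In [1, Assumption 2], a plant is consistent with $T$ samples if the matrix $D_-$ of its derivative residuals satisfies $D_-D_-^\top\preceq\Theta\Theta^\top$. A noise level $\delta$ per sample corresponds to $\Theta=\delta\sqrt T\,I$.

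**Corollary 1.** *Let $d\ge2$, let Assumptions 1 and 2 hold, and fix $K$. For each small $a$, there is a dictionary of $O(1/a)$ monomials with the following property. Take a record of any length $T$ from a plant $g_0$ in its span, with $|y_j|\le1$ at all samples and actual noise $\|D_-\|\le\delta\sqrt T/2$. Let $\mathcal G$ be the set of nonlinearities in the span that are consistent with this record at level $\delta$. Then $\mathcal E(\mathcal G)\gtrsim\delta$, uniformly in $a$ and $T$.*

*Proof.* Use the dictionary $\mathcal B(R,L)$ with (18). Polynomials (3) are harmonic in each $y_j$, so $|g|\le\|g\|_\infty$ at the samples. If $\|g\|_\infty\le\delta/(2\|B\|)$, replacing $g_0$ by $g_0+g$ changes $D_-$ by at most $\delta\sqrt T/2$ in norm. Thus $g_0+g\in\mathcal G$, and Lemma 6 applies. ∎

By contrast, Theorem 1 gives zero error for every dictionary (3) with fewer than $K/a$ monomials.

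*Remark 3.* The power laws do not depend on measuring the gain in a Riemannian metric. Replace (6) by uniform exponential stability of the variational equation together with $|H(t)\Pi(t,t-\tau)b|\le Ke^{-a\tau}$. Then (10) still holds. So does Lemma 5, with $\mathcal S$ replaced by the functions $1+\int_0^\infty h(\tau)e^{-s\tau}d\tau$ with $|h(\tau)|\le Ke^{-a\tau}$, whose value sets are again compact and convex. Lemma 6 uses only this bound on $h$. Hence the two noncritical cases of (17) and Corollary 1 remain valid.

*Remark 4.* The results relate to the closest earlier work as follows.

i) *Residual bounds.* The estimates in [1]–[3] are upper bounds for particular designs, and those in [2], [3] require periodicity. For family (2), Theorem 3 gives matching bounds over all admissible regulators and needs no spectral gap.

ii) *Impossibility results.* The counterexamples in [4], [5] exclude exact regulation with finitely many states. The present bounds quantify the error, and adding states does not weaken them.

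iii) *Linear versus nonlinear regulators.* For certain induced-norm criteria, nonlinear or time-varying compensation is known to give no advantage [14], [15], and time averaging is used for this purpose in [15]. Specific adaptive cancellation schemes are known to be equivalent to internal models [16]. Theorem 2 concerns the absolute error on a bounded uncertainty set, and it preserves both the rate and the gain. Its statistical counterpart is the near-minimaxity of linear estimators [17].

## IV. Examples

All quantities in this section are obtained in closed form. The channel is $\dot e=-e+u+g(y)$, so $r=1$.

### A. Loss of the Gap with a One-Term Dictionary

Theorem 1 iii) concerns generic nonlinearities. For the controller of [1], one known dictionary function already closes the gap. Take $\sigma=(1,\sqrt2)$ and $g=\vartheta Q$, where $Q(y)=\exp({\rm Re}\,y_1+{\rm Re}\,y_2)$ and $\vartheta$ is unknown.

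That controller embeds $0,\pm1,\pm\sqrt2$ and is linear in $(y,e,z,Q(y))$. Let $k_Q$ be its gain on $Q$, and let $\chi$ be the characteristic polynomial of the $(e,z)$ dynamics. Contraction makes $\chi$ Hurwitz. At every combination frequency that is not embedded,
$$\hat e(\lambda_n)=(\vartheta+k_Q)\,I_{n_1}(1)I_{n_2}(1)\,\frac{i\lambda_n(1-\lambda_n^2)(2-\lambda_n^2)}{\chi(i\lambda_n)},$$
where the modified Bessel values $I_l(1)$ are positive. Unless $k_Q=-\vartheta$ exactly, none of these coefficients vanishes, and (1) gives no bound.

### B. The Cost of Additional Tones

For the same two tones, robust cancellation of the five basic frequencies has infimal gain $5a$. Cancelling all combinations with $|n_1|+|n_2|\le3$ raises it to $25a$.

At fixed gain and under Assumption 2, Theorem 3 gives the following orders for $\mathcal E(\mathcal H^k)$.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
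| $k=1$ | $a^2$ | $a\log(1/a)$ | $a^{1/2}$ | $a^{1/3}$ |
| $k=2$ | $a^3$ | $a^{3/2}$ | $a\log(1/a)$ | $a^{2/3}$ |

For $k=1$, accuracy $\epsilon$ thus needs a time constant $1/a$ of order $\epsilon^{-1/2}$ under a periodic exosignal, and of order $\epsilon^{-2}$ under three independent tones.

## V. Conclusion

For the plant family (2), the ratio $K/a$ is the threshold for the number of frequencies that a contractive regulator can robustly cancel. With incommensurate tones, the remaining spectrum is generically dense, so a spectral gap cannot serve as a general basis for residual bounds. Theorem 3 gives the sharp replacement for badly approximable frequencies. Theorem 2 shows that, on Fourier ellipsoids, nonlinear regulators gain at most a factor $\pi$ over linear ones.

The lower bounds apply to every plant class that contains (2). The matching upper bounds use the matched structure of (2) and its known linear part, and we have not shown that the semidefinite program of [1] returns these regulators. The endpoint $K=Na$, the best constant in Theorem 2, and the logarithmic factor for $\mathcal C^k$ at $k=r(d-1)$ are also left open.
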